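# Stochastic LQR With an Uncertain Preview Sensor: An Exact Inverse-Square Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the infinite-horizon stochastic LQR problem when $p$ steps of disturbance preview come from an inexact sensor. Only a bound on the power spectrum of the sensor error is known, and its correlation with the disturbance is arbitrary. We minimize the worst-case average cost over all stabilizing policies and ask how fast the optimum $J_p$ approaches its full-preview value $J_\infty$. For an exact sensor, the convergence is known to be geometric. Suppose instead that the bound is $\beta(\omega)^2$ times the disturbance spectrum, where $\beta$ is positive, continuously differentiable, and has nonzero slope wherever it equals one. We prove that $p^2(J_p-J_\infty)$ converges to an explicit constant. The constant is positive unless an explicit rational matrix vanishes at every frequency where $\beta=1$. It is attained by a linear controller built from Vaaler's extremal function. We also prove an $O(p^{-2})$ bound for every positive definite $C^2$ matrix bound. For real-analytic $\beta$, we characterize geometric convergence and show that known white sensor noise changes the rate at a nondegenerate crossing to $p^{-3}$.

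## I. Introduction

The subject of this paper is the amount of preview that a stochastic Linear Quadratic Regulator (LQR) needs when its preview sensor is inexact. Liu, Lessard and Seiler [1] treat an exact sensor. They show that the optimal cost with $p$ steps of preview converges geometrically to the noncausal cost, so accuracy $\epsilon$ requires $O(\log(1/\epsilon))$ steps. However, the sensors that motivate preview control, such as wind turbine LIDARs, are reliable only in part of the frequency range.

We describe the sensor by a bound $\beta(\omega)$ on its relative error at each frequency. Let $J_p$ be the optimal worst-case cost with $p$ steps of preview. If $\beta$ is positive and $C^1$, with $\beta'\neq0$ wherever $\beta=1$, then our main result is

$$
J_p-J_\infty=\frac{\pi}{3p^2}\sum_{\theta\in(-\pi,\pi]:\ \beta(\theta)=1}|\beta'(\theta)|\,\|N(\theta)\|^2+o(p^{-2}).
$$

Here $N$ is an explicit rational matrix whose order is at most that of the plant. When the sum is nonzero, accuracy $\epsilon$ requires $\Theta(\epsilon^{-1/2})$ steps of preview, however fast the closed-loop poles are. This remains true for nonlinear, adaptive and randomized controllers.

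Geometric decay in the preview length is a recurring result in online control [2]–[4], and the noncausal baseline has also been studied for $H_\infty$ and regret-optimal preview [5]. Inexact predictions are treated in [3], [6], [7]. Those works compare against a controller that knows the true disturbance, so their bounds contain an error term that does not vanish with preview. They do not determine how fast the best cost attainable with a given sensor converges.

Our uncertainty model comes from minimax filtering [8], [9]. It includes the frequency-by-frequency model errors used in robust $H_2$ analysis and robust feedforward design [10], [11]. Preview filters for LIDARs with known statistics are designed in [12].

The results are as follows. First, we show that linear, time-invariant (LTI) controllers lose nothing in the worst case (Section IV), and we solve the full-preview problem in closed form for a scalar bound (Section V-A). Second, we prove the law above and construct a controller that attains it (Section V-B). Third, we show that the gap is $O(p^{-2})$ for every positive definite $C^2$ matrix bound, and we classify the real-analytic scalar bounds (Section V-C). Finally, we add known independent noise (Section V-D) and work through an example (Section VI).

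The closest earlier works are those of Moustakides and Kassam [13] and Devasia [14]. The first derives noncausal minimax filters when the correlation between signal and noise is uncertain. The second shows that inverse-model feedforward should be used only at frequencies where the relative uncertainty is small enough. The on/off structure of our full-preview controller is an instance of these ideas. The new question is the exact price of approximating that switch with finite preview. The extremal function in our answer is due to Vaaler [15], who built on work of Beurling and Selberg.

## II. Notation

For complex matrices, $\langle M_1,M_2\rangle:=\operatorname{trace}(M_1^*M_2)$, and $\|\cdot\|$ is the associated Frobenius norm. Functions of the frequency $\omega$ are $2\pi$-periodic, and $z:=e^{\mathrm i\omega}$. An integral $\int f$ without limits is the mean of $f$ over one period, and $\|F\|_2^2:=\int\|F\|^2$. Convolution of periodic functions uses the same normalization.

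A *filter* is a series $F=\sum_jF_jz^j$ with real, square-summable matrix coefficients. It acts by $(Fy)_t=\sum_jF_jy_{t+j}$, so positive powers of $z$ look ahead. The set $\mathcal L_p$ consists of the filters with $F_j=0$ for $j>p$, and $\mathcal L_\infty$ contains all filters.

On the real line, $\hat f(\lambda):=\int_{\mathbb R}f(\tau)e^{-\mathrm i\lambda\tau}d\tau$. A continuous function of polynomial growth is *band-limited* if its distributional Fourier transform is supported in $[-1,1]$. Such a function is real-analytic.

## III. Problem Formulation

The plant and preview sensor are

$$
x_{t+1}=Ax_t+B_uu_t+B_ww_t,\qquad y_t=C_yw_t+v_t,
$$

where $x_t\in\mathbb R^{n_x}$, $u_t\in\mathbb R^{n_u}$, $w_t\in\mathbb R^{n_w}$, and $x_0$ is fixed. The disturbance $w$ is independent and identically distributed (IID) with zero mean and identity covariance.

The sensor error $v$ is known only through a bounded function $\Psi(\omega)\succeq0$ with $\Psi(-\omega)=\overline{\Psi(\omega)}$. A law $\mathsf P$ of $(w_t,v_t)_{t\in\mathbb Z}$ is *admissible* if $w$ is as above, the pair is zero-mean and jointly wide-sense stationary, and $v$ has a spectral density bounded above by $\Psi$.

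The error may be correlated with earlier and later disturbance samples. This happens, for example, when the travel time from the measurement point to the plant is uncertain. Unmodeled sensor dynamics $v=\Delta w$ are admissible whenever $\Delta\Delta^*\preceq\Psi$. We do not require $\Delta$ to be causal.

At time $t$ the controller knows

$$
i_t:=\{x_0,\dots,x_t,\ w_0,\dots,w_{t-1},\ y_0,\dots,y_{t+p}\}.
$$

The past disturbances can be computed from the states and inputs if $B_w$ has full column rank. A policy $K$ selects $u_t$ as any measurable function of $i_t$ and an independent random seed. It is *stabilizing* if $\sup_t\mathbb E\|x_t\|^2<\infty$ under every admissible law. Its cost is

$$
J(K,\mathsf P):=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E\left[x_t^\top Qx_t+u_t^\top Ru_t\right].
$$

**Problem 1 (Stochastic LQR With Uncertain Preview).** Let $Q\succeq0$, $R\succ0$, $(A,B_u)$ be stabilizable, and $(A,Q)$ be detectable. For $p\in\{0,1,\dots,\infty\}$, determine

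$$
J_p:=\inf_{K\text{ stabilizing}}\ \sup_{\mathsf P\text{ admissible}}J(K,\mathsf P).
$$

These assumptions are in force throughout. The *scalar-bound case* is $C_y=I$ and $\Psi=\beta^2I$, where $\beta$ is positive, even and Lipschitz. The plant dimensions are arbitrary in this case.

## IV. Reduction to a Filtering Problem

Let $P\succeq0$ be the stabilizing solution of the Riccati equation

$$
P=Q+A^\top PA-A^\top PB_uH^{-1}B_u^\top PA,\qquad H:=R+B_u^\top PB_u.
$$

Set $K_x:=H^{-1}B_u^\top PA$, so that $\hat A:=A-B_uK_x$ is Schur. Define

$$
G:=\sum_{j\ge0}G_jz^j,\qquad G_j:=H^{-1/2}B_u^\top(\hat A^\top)^jPB_w,\qquad g_p:=\sum_{j>p}\|G_j\|^2.
$$

For an exact sensor, [1] shows that the noncausal cost is $J_{nc}:=\operatorname{trace}(PB_wB_w^\top)-\|G\|_2^2$ and that the cost with preview $p$ is $J_{nc}+g_p$. The following completion of squares is the noncausal form of the one used there.

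**Lemma 1.** Let $s:=Gw$ and $\hat s_t:=-H^{1/2}(u_t+K_xx_t)$. Every stabilizing policy satisfies

$$
J(K,\mathsf P)=J_{nc}+\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E\|s_t-\hat s_t\|^2.
$$

*Proof.* Let $\lambda_t:=\sum_{j\ge0}(\hat A^\top)^jPB_ww_{t+j}$ and $V_t:=x_t^\top Px_t+2x_t^\top\hat A^\top\lambda_t$. The Riccati equation and the recursion $\lambda_t=PB_ww_t+\hat A^\top\lambda_{t+1}$ give

$$
\begin{aligned}
x_t^\top Qx_t+u_t^\top Ru_t+V_{t+1}-V_t
={}&\|s_t-\hat s_t\|^2-\|s_t\|^2\\
&+w_t^\top B_w^\top PB_ww_t+2w_t^\top B_w^\top\hat A^\top\lambda_{t+1}.
\end{aligned}
$$

The last three terms have total mean $J_{nc}$, and $\mathbb E|V_t|$ is bounded. Averaging over $t$ proves the claim. ∎

Thus the controller must estimate $s_t$. Call a pair of filters $(E,F)$ *feasible for preview $p$* if $E\in G+\mathcal L_{-1}$ and $F\in\mathcal L_p$. For finite $p$, such a pair defines the LTI controller

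$$
u=-K_xx-H^{-1/2}\big(Fy+(G-E)w\big), \tag{1}
$$

with samples before time zero replaced by zero. Its steady-state estimation error is $(E-FC_y)w-Fv$.

Let $\mathcal S$ be the set of joint spectral densities of $(w,v)$ under admissible laws. These are the functions $\Phi\succeq0$ with $\Phi(-\omega)=\overline{\Phi(\omega)}$, $\Phi_{ww}=I$ and $\Phi_{vv}\preceq\Psi$. Each is realized by a Gaussian law. Define

$$
\mathcal C(E,F):=\max_{\Phi\in\mathcal S}\int\operatorname{trace}(M\Phi M^*),\qquad M:=\begin{bmatrix}E-FC_y&-F\end{bmatrix}. \tag{2}
$$

The set $\mathcal S$ is convex and weak-* compact in $L^\infty$. Hence the maximum exists, and $\sqrt{\mathcal C}$ is a seminorm bounded by a multiple of $\|E\|_2+\|F\|_2$. The next result uses the standard saddle-point argument of minimax filtering [8], [9].

**Theorem 1.** For every $p\le\infty$,

$$
J_p=J_{nc}+\inf\{\mathcal C(E,F):(E,F)\text{ feasible for preview }p\}.
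$$

Moreover, there is an admissible Gaussian law, depending on $p$, under which every stabilizing policy costs at least $J_p$.

*Proof.* The controller (1) is stabilizing because $\hat A$ is Schur. The terms omitted before time zero have variance tending to zero, since $\Phi$ is bounded. By Lemma 1, its worst-case cost is $J_{nc}+\mathcal C(E,F)$. This proves "$\le$" for finite $p$. The case $p=\infty$ follows by truncating $F$.

For the converse, write $L(E,F,\Phi)$ for the integral in (2). It is convex and continuous in $(E,F)$, and linear and weak-* continuous in $\Phi$. Since $\mathcal S$ is compact and convex, Sion's minimax theorem [16] gives $\Phi_p\in\mathcal S$ with

$$
\inf_{E,F}L(E,F,\Phi_p)=\inf_{E,F}\mathcal C(E,F).
$$

Take the Gaussian law with density $\Phi_p$. Under any policy, $\hat s_t$ is a function of $(w_j)_{j<t}$, $(y_j)_{j\le t+p}$ and the seed. The conditional mean of $s_t$ given these variables lies in the closed linear span of the first two families. Therefore $\mathbb E\|s_t-\hat s_t\|^2\ge\inf_{E,F}L(E,F,\Phi_p)$ for all $t$. Lemma 1 completes the proof. ∎

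In the scalar-bound case, put $\xi:=\langle E-F,F\rangle$ and

$$
f(E,F):=\|E-F\|^2+\beta^2\|F\|^2+2\beta|\xi|.
$$

Then

$$
\int f(E,F)\ \le\ \mathcal C(E,F)\ \le\ \int\big(\|E-F\|+\beta\|F\|\big)^2. \tag{3}
$$

The upper bound is the triangle inequality at each frequency. The lower bound is the error variance for $v=\Delta w$ with $\Delta=-\beta(\bar\xi/|\xi|)I$, taking $\Delta=\beta I$ where $\xi=0$.

## V. Main Results

### A. Full Preview

Consider the scalar-bound case. Let $\sigma:=\min(\beta,1)$, and let $\chi$ be the indicator of $\{\beta<1\}$. The function $\log\sigma$ is even and Lipschitz, so its Fourier coefficients $c_n$ are real and absolutely summable. Define

$$
S:=\exp\Big(c_0+2\sum_{n\ge1}c_nz^{-n}\Big),\qquad D:=\exp\Big(c_0I+2\sum_{n\ge1}c_n(\hat A^\top)^n\Big), \tag{4}
$$

$$
N:=H^{-1/2}B_u^\top(I-z\hat A^\top)^{-1}DPB_w,\qquad E^\circ:=N/S. \tag{5}
$$

Both $S$ and $1/S$ are continuous and belong to $\mathcal L_0$, and $|S|=\sigma$. The following lemma identifies three ways in which a controller can lose performance.

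**Lemma 2.** We have $E^\circ\in G+\mathcal L_{-1}$. For every $E\in G+\mathcal L_{-1}$ and every filter $F$,

$$
\mathcal C(E,F)-\|N\|_2^2\ \ge\ \int(\varepsilon_1+\varepsilon_2+\varepsilon_3), \tag{6}
$$

where

$$
\varepsilon_1:=\sigma^2\|E-E^\circ\|^2,\quad
\varepsilon_2:=2\sigma|\beta-1|\big(\|F-\chi E\|^2+|\xi|\big),\quad
\varepsilon_3:=2\sigma^2\big(|\xi|-\operatorname{Re}\xi\big).
$$

*Proof.* For $j\ge0$, the coefficient of $z^j$ in $SG$ is $\sum_{n\ge0}S_{-n}G_{j+n}=N_j$. Thus $SG-N\in\mathcal L_{-1}$, and division by $S$ gives the first claim. Next, $SE=N+S(E-E^\circ)$. The second term lies in $\mathcal L_{-1}$ and is orthogonal to $N$. Hence

$$
\int\sigma^2\|E\|^2=\|N\|_2^2+\int\varepsilon_1. \tag{7}
$$

Now use $\|E\|^2=\|E-F\|^2+\|F\|^2+2\operatorname{Re}\xi$. Treating $\beta<1$ and $\beta\ge1$ separately gives

$$
f(E,F)-\sigma^2\|E\|^2=|\beta^2-1|\,\|F-\chi E\|^2+2\sigma|\beta-1||\xi|+\varepsilon_3.
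$$

This is at least $\varepsilon_2+\varepsilon_3$ because $\beta+1\ge2\sigma$. Combine it with (3) and (7). ∎

**Theorem 2.** In the scalar-bound case, the pair $(E^\circ,\chi E^\circ)$ is optimal for $p=\infty$, and

$$
J_\infty=J_{nc}+\|N\|_2^2=J_{nc}+\operatorname{trace}\big[H^{-1}B_u^\top DXD^\top B_u\big],
$$

where $X=\hat A^\top X\hat A+PB_wB_w^\top P$.

*Proof.* Lemma 2 gives $\mathcal C\ge\|N\|_2^2$. For the stated pair, the upper bound in (3) equals $\int\sigma^2\|E^\circ\|^2=\|N\|_2^2$. The trace formula holds because $D$ commutes with $\hat A^\top$. ∎

The full-preview controller therefore trusts the sensor completely where $\beta<1$ and discards it elsewhere.

### B. Finite Preview

With finite preview, the switch $\chi$ must be replaced by a filter $\phi$. Where $\beta=1$, the upper bound in (3) for $F=\phi E$ is proportional to $(|1-\phi|+|\phi|)^2$. This is minimal only for real $\phi\in[0,1]$. A real frequency response that looks $p$ steps ahead can also look only $p$ steps back. This suggests the following extremal problem.

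Define the odd entire function

$$
\mathcal V(a):=\frac{\sin^2\pi a}{\pi^2}\Big(\sum_{n\neq0}\frac{\operatorname{sgn}n}{(a-n)^2}+\frac2a\Big),
$$

and set $\phi_\star(\tau):=\frac12\big(1+\mathcal V(\tau/2\pi)\big)$ and $r:=\mathbf 1_{\tau>0}-\phi_\star$. Vaaler [15, Theorem 6] proves that $\phi_\star'$ is integrable, with Fourier transform

$$
\Lambda(\lambda)=\pi\lambda(1-|\lambda|)\cot(\pi\lambda)+|\lambda|\qquad(0<|\lambda|<1),
$$

$\Lambda(0)=1$, and $\Lambda(\lambda)=0$ for $|\lambda|\ge1$. In particular, $\phi_\star$ is band-limited.

**Lemma 3.** Every band-limited $\phi$ with $0\le\phi\le1$ satisfies

$$
\int_{\mathbb R}|\tau|\,\big|\phi(\tau)-\mathbf 1_{\tau>0}\big|\,d\tau\ \ge\ \frac{\pi^2}{3}.
$$

The function $\phi_\star$ takes values in $[0,1]$ and attains equality. Moreover, $r(\tau)=O(|\tau|^{-3})$.

*Proof.* The integrand is $h(\tau):=\max(\tau,0)-\tau\phi(\tau)\ge0$, and we may assume it is integrable. The distribution $h''$ is a unit point mass at zero minus a band-limited function. Thus $\hat h(\lambda)=-\lambda^{-2}$ for $|\lambda|>1$, and also for $|\lambda|=1$ by continuity. Integrating $h$ against the nonnegative Fejér kernel $\sum_{|j|<n}(1-|j|/n)e^{-\mathrm ij\tau}$ gives

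$$
\hat h(0)\ge2\sum_{j=1}^{n-1}\frac{1-j/n}{j^2}.
$$

The right side tends to $\pi^2/3$.

For $a>0$, the identity $\sum_n(a-n)^{-2}=\pi^2/\sin^2\pi a$ gives $1-\mathcal V(a)=\pi^{-2}\sin^2(\pi a)\,b(a)$, where

$$
b(a)=\frac1{a^2}+\sum_{n\ge1}\frac2{(a+n)^2}-\frac2a=\int_0^\infty\big(t\coth(t/2)-2\big)e^{-at}dt.
$$

Since $0\le t\coth(t/2)-2\le\min(t,t^2/6)$, we have $0\le b(a)\le\min(a^{-2},a^{-3}/3)$. This proves the claims on the range and decay. Finally, $h=\tau r$ is $O(\tau^{-2})$ and vanishes on $2\pi\mathbb Z$. Poisson summation gives $\sum_j\hat h(j)=0$, so $\hat h(0)=\pi^2/3$. ∎

The next lemma shows that every nearly optimal design reduces to such a scalar function near a crossing. It allows degenerate crossings, which are needed in Section V-C.

**Lemma 4.** Consider the scalar-bound case. Suppose $\beta-1$ changes sign at $\theta$ and, as $\omega\to\theta$,

$$
|\beta(\omega)-1|\sim b|\omega-\theta|^\gamma,\qquad E^\circ(\omega)=(\omega-\theta)^m\big(E_\theta+o(1)\big),
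$$

with $b,\gamma>0$, an integer $m\ge0$, and $E_\theta\ne0$. Put $k:=1+\gamma+2m$. Along a sequence $p\to\infty$, let $(E^p,F^p)$ be feasible for preview $p$, with $\mathcal C(E^p,F^p)-\|N\|_2^2=O(p^{-k})$.

Then there are a subsequence and a band-limited $\psi$ with $0\le\psi(\tau)\le\tau^{2m}$ such that, for every open arc $I$ containing $\theta$,

$$
\liminf\ \frac{p^k}{2\pi}\int_I\varepsilon_2\,d\omega\ \ge\ \frac{b\|E_\theta\|^2}{\pi}\int_{\mathbb R}|\tau|^\gamma\big|\psi(\tau)-\tau^{2m}\mathbf 1_{\tau>0}\big|\,d\tau. \tag{8}
$$

*Proof.* For $\tau\in\mathbb R$, define

$$
\tilde E(\tau):=p^mE^p(\theta+\tau/p),\qquad\tilde F(\tau):=p^mF^p(\theta+\tau/p).
$$

Let $\tilde\xi:=\langle\tilde E-\tilde F,\tilde F\rangle$, $\eta:=|\tilde\xi|-\operatorname{Re}\tilde\xi$, and $d\mu:=(1+\tau^2)^{-m-1}d\tau$.

*Compactness.* For any periodic $h\ge0$, summing over periods gives $\int_{\mathbb R}h(\theta+\tau/p)\,d\mu\le O(p)\int h$. Apply this to $\varepsilon_1$ and $\varepsilon_3$. Since $\sigma$ is bounded below, (6) yields

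$$
\int_{\mathbb R}\big\|\tilde E-p^mE^\circ(\theta+\tau/p)\big\|^2d\mu+\int_{\mathbb R}\eta\,d\mu=O(p^{2m+1-k})=O(p^{-\gamma}).
$$

We have $\|E^\circ(\omega)\|=O(|\omega-\theta|^m)$ on all of $\mathbb R$. Dominated convergence then shows that $\tilde E\to\tau^mE_\theta$ in $L^2(\mu)$. Also,

$$
\eta\ge-\operatorname{Re}\tilde\xi\ge\tfrac12\big(\|\tilde F\|^2-\|\tilde E\|^2\big).
$$

Thus $\tilde F$ is bounded in $L^2(\mu)$ and converges weakly to some $F^\infty$ along a subsequence. It follows that $\langle\tilde E,\tilde F\rangle$ converges weakly in $L^1(\mu)$ to

$$
\tau^m\langle E_\theta,F^\infty\rangle=:\|E_\theta\|^2\psi.
$$

*Range of $\psi$.* The following inequalities hold pointwise:

$$
\begin{aligned}
\big(\operatorname{Im}\langle\tilde E,\tilde F\rangle\big)^2&=(\operatorname{Im}\tilde\xi)^2\le2|\tilde\xi|\,\eta,\\
\operatorname{Re}\langle\tilde E,\tilde F\rangle&=\|\tilde F\|^2+\operatorname{Re}\tilde\xi\ge-\eta,\\
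\|\tilde E\|^2-\operatorname{Re}\langle\tilde E,\tilde F\rangle&=\|\tilde E-\tilde F\|^2+\operatorname{Re}\tilde\xi\ge-\eta.
\end{aligned}
$$

In $L^1(\mu)$, $\tilde\xi$ is bounded and $\eta\to0$. Hence $\psi$ is real and $0\le\psi\le\tau^{2m}$ almost everywhere.

*Bandwidth of $\psi$.* Since $F^p\in\mathcal L_p$, the Fourier transform of $\tilde F$ is supported in $(-\infty,1]$. Weak convergence in $L^2(\mu)$ implies convergence as tempered distributions. The same support condition therefore holds for $F^\infty$, and hence for $\psi$. Because $\psi$ is real, this support is symmetric and lies in $[-1,1]$. So $\psi$ agrees almost everywhere with a band-limited function.

*Cost.* In both cases $\chi=0$ and $\chi=1$,

$$
\|F-\chi E\|^2+|\xi|\ge\big|\langle E,F\rangle-\chi\|E\|^2\big|.
$$

Fix $a>0$. For $|\tau|\le a$ and large $p$, $\chi(\theta+\tau/p)$ is the indicator $\tilde\chi$ of a fixed half-line. Therefore

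$$
\frac{p^k}{2\pi}\int_I\varepsilon_2\,d\omega\ge\frac1\pi\int_{-a}^a\sigma\,p^\gamma|\beta-1|\ \big|\langle\tilde E,\tilde F\rangle-\tilde\chi\|\tilde E\|^2\big|\,d\tau,
$$

with $\sigma$ and $\beta$ evaluated at $\theta+\tau/p$. The weight converges uniformly to $b|\tau|^\gamma$. Apply weak lower semicontinuity of the weighted $L^1$ norm, and then let $a\to\infty$. This gives (8), after replacing $\psi(\tau)$ by $\psi(-\tau)$ if necessary. ∎

We now construct the controller. For $p\ge2$, let $d:=\lfloor\sqrt p\rfloor$ and $q:=p-d$. With $\chi_n$ the Fourier coefficients of $\chi$, define

$$
\phi_q:=\sum_{|n|<q}\Lambda(n/q)\,\chi_nz^n,\qquad\tilde w:=\phi_qy,\qquad Y:=G-E^\circ\in\mathcal L_{-1}.
$$

The control law is

$$
u_t=-K_xx_t-H^{-1/2}\Big[\sum_{j=0}^dG_j\tilde w_{t+j}+\sum_{j\ge1}Y_{-j}\,(w_{t-j}-\tilde w_{t-j})\Big]. \tag{9}
$$

The state feedback and the first sum form the $d$-step controller of [1], applied to a filtered measurement. The second sum corrects it using the errors already observed. Almost all of the preview is spent on the zero-phase filter $\phi_q$.

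**Theorem 3 (Inverse-Square Law).** Consider the scalar-bound case. Assume $\beta$ is $C^1$ and $\beta'\ne0$ on $\Omega:=\{\theta\in(-\pi,\pi]:\beta(\theta)=1\}$. Then

$$
\lim_{p\to\infty}p^2(J_p-J_\infty)=\Gamma:=\frac\pi3\sum_{\theta\in\Omega}|\beta'(\theta)|\,\|N(\theta)\|^2.
$$

The controller (9) has worst-case cost $J_\infty+\Gamma p^{-2}+o(p^{-2})$.

*Proof.* The set $\Omega$ is finite. On it $|S|=1$, so $\|E^\circ\|=\|N\|$ there.

*Upper bound.* The law (9) is (1) with $E=E^\circ$ and

$$
F=\phi_q\Big(E^\circ-\sum_{j>d}G_jz^j\Big)\in\mathcal L_p.
$$

Let $\epsilon_\theta=\pm1$ be the jump of $\chi$ at $\theta$. Since $\mathrm i\lambda\hat r(\lambda)=1-\Lambda(\lambda)$, a comparison of Fourier coefficients gives, almost everywhere,

$$
\phi_q(\omega)=\chi(\omega)-\sum_{\theta\in\Omega+2\pi\mathbb Z}\epsilon_\theta\,r\big(q(\omega-\theta)\big). \tag{10}
$$

In particular, $\phi_q$ is bounded uniformly in $q$. Hence $\|F-\phi_qE^\circ\|_2=O(\sqrt{g_d})$, which decays faster than any power of $p$. It suffices to estimate $\mathcal C(E^\circ,\phi_qE^\circ)$. If $\Omega$ is empty, then $\phi_q=\chi$ and this equals $\|N\|_2^2$.

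Otherwise, partition the circle into arcs $I_\theta$, each containing one point $\theta\in\Omega$ in its interior. On $I_\theta$, the other terms of the sum in (10) total $O(q^{-3})$. What remains is $\phi_\star(q(\omega-\theta))$ or one minus this function, so it lies in $[0,1]$. For any $\phi\in[0,1]$,

$$
|1-\phi|+\beta|\phi|=\sigma+|\beta-1|\,|\phi-\chi|. \tag{11}
$$

Thus (3) gives

$$
\mathcal C(E^\circ,\phi_qE^\circ)-\|N\|_2^2\le\sum_{\theta\in\Omega}\frac1{2\pi}\int_{I_\theta}\|E^\circ\|^2\,|\beta-1|\,|r|\,\big(2\sigma+|\beta-1||r|\big)\,d\omega+O(q^{-3}),
$$

where $r$ is evaluated at $\tau=q(\omega-\theta)$. Multiply by $q^2$ and change variables to $\tau$. The integrand is then bounded by a multiple of the integrable function $|\tau r(\tau)|$. By dominated convergence and Lemma 3, the term for $\theta$ tends to

$$
\frac{|\beta'(\theta)|\,\|N(\theta)\|^2}{\pi}\int_{\mathbb R}|\tau r(\tau)|\,d\tau=\frac\pi3|\beta'(\theta)|\,\|N(\theta)\|^2.
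$$

Since $q/p\to1$, the cost of (9) is at most $J_\infty+\Gamma p^{-2}+o(p^{-2})$.

*Lower bound.* Take a sequence along which $p^2(J_p-J_\infty)$ tends to its lower limit. By Theorem 1, choose feasible pairs within $p^{-3}$ of the infimum. The upper bound shows that $\mathcal C-\|N\|_2^2=O(p^{-2})$ for these pairs.

Apply Lemma 4 successively at each $\theta\in\Omega$ with $N(\theta)\ne0$, using $\gamma=1$, $m=0$ and $b=|\beta'(\theta)|$. By Lemma 3, the right side of (8) is at least $\frac\pi3|\beta'(\theta)|\|N(\theta)\|^2$. Summing over disjoint arcs in (6) shows that the lower limit is at least $\Gamma$. ∎

The matrix $D$ is invertible. Hence $\Gamma>0$ whenever $\Omega\neq\emptyset$, $B_u\ne0$ and $PB_w$ has full row rank. The constant can be positive even if $\hat A=0$, in which case an exact sensor needs no look-ahead at all.

The proof uses the uncertainty set only through (3). Theorems 2 and 3 therefore also hold for the robust $H_2$ problem with LTI controllers (1) and a noiseless sensor $y=(I+\Delta)w$, where $\Delta$ is any two-sided filter with $\Delta\Delta^*\preceq\beta^2I$.

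### C. Rates for Other Error Bounds

We first show that no smooth, positive definite bound gives a rate slower than $p^{-2}$. Here $C_y$ is arbitrary and $\Psi$ is matrix-valued.

**Theorem 4.** Suppose there is $\ell\ge0$ such that, for all $\omega$ and $\tau$,

$$
\tfrac12\big(\Psi(\omega+\tau)+\Psi(\omega-\tau)\big)\preceq\big(1+\ell(1-\cos\tau)\big)\Psi(\omega).
$$

This holds whenever $\Psi$ is $C^2$ and positive definite. Let $\delta_p:=1-\cos\frac{\pi}{p+2}$. Then, for every finite $p$,

$$
\sqrt{J_p-J_{nc}}\le\sqrt{(1+\ell\delta_p)(J_\infty-J_{nc})}+\delta_p\Big(\sum_{j\ge0}j^4\|G_j\|^2\Big)^{1/2}.
$$

In particular, $J_p-J_\infty=O(p^{-2})$.

*Proof.* Let $\kappa$ be the Fejér–Korovkin kernel, which is the multiple of $\big|\sum_{n=0}^p\sin\frac{(n+1)\pi}{p+2}\,z^n\big|^2$ with mean one. It is even, has degree $p$, and satisfies $1-\kappa_1=\delta_p$. The inequality $1-\cos j\tau\le j^2(1-\cos\tau)$ gives $0\le1-\kappa_j\le j^2\delta_p$.

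Let $(E,F)$ be feasible for infinite preview, with $M$ as in (2), and let $\Phi\in\mathcal S$. Jensen's inequality and a shift of frequency give

$$
\int\operatorname{trace}\big[(\kappa*M)\Phi(\kappa*M)^*\big]\le\int\operatorname{trace}\big[M(\kappa*\Phi)M^*\big].
$$

By hypothesis, $\kappa*\Psi\preceq(1+\ell\delta_p)\Psi$. It follows that

$$
\frac{\kappa*\Phi+\ell\delta_p\operatorname{diag}(I,0)}{1+\ell\delta_p}\in\mathcal S.
$$

Hence $\mathcal C(\kappa*E,\kappa*F)\le(1+\ell\delta_p)\,\mathcal C(E,F)$.

The pair $(\kappa*E+G-\kappa*G,\ \kappa*F)$ is feasible for preview $p$. The added term increases $\sqrt{\mathcal C}$ by at most

$$
\|G-\kappa*G\|_2\le\delta_p\Big(\sum_jj^4\|G_j\|^2\Big)^{1/2}.
$$

Take the infimum over $(E,F)$ and apply Theorem 1. ∎

Next we classify the real-analytic scalar bounds. These include the magnitude of every real rational weight with no poles or zeros on the unit circle.

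**Theorem 5.** Consider the scalar-bound case with $\beta$ real-analytic and $G\not\equiv0$.

1. If $\beta\ge1$ everywhere, then $J_p=J_\infty$ for all $p$.
2. If $\beta\le1$ everywhere, then $J_p-J_\infty=O(\sqrt{g_p})$. This order is exact if $n_u=n_w=1$, $\beta<1$ everywhere, and $N$ has no zero on the unit circle.
3. Otherwise, $J_p-J_\infty=\Theta(p^{-k})$ with $k=\min_\theta(1+\gamma_\theta+2m_\theta)$. The minimum is over the sign changes of $\beta-1$, and $\gamma_\theta$ and $m_\theta$ are the orders of vanishing of $\beta-1$ and $N$ at $\theta$.

Thus the convergence is geometric if and only if $\beta-1$ does not change sign.

*Proof.* For 1), use $(E^\circ,0)$ in (3).

For 2), the pair $(E^\circ,E^\circ)$ has $\mathcal C=\|N\|_2^2$. Truncating its second entry to $\mathcal L_p$ changes that entry by $\sqrt{g_p}$ in norm, which proves the upper bound.

Under the additional assumptions, $|\xi|=|E-F||F|$ and

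$$
|E^\circ||E-F|\le|\xi|+\tfrac32|E-F|^2+\tfrac12|E-E^\circ|^2.
$$

So the right side of (6) is at least a positive constant times $\int|E-F|$. For a feasible pair, this integral is at least $\sup_{j>p}|G_j|$. The sequences $(G_{p+1},G_{p+2},\dots)$ all lie in one space of dimension at most $n_x$. The supremum and $\ell_2$ norms are equivalent on this space, which proves the lower bound.

For 3), note that $N\not\equiv0$, since $N/S\in G+\mathcal L_{-1}$. Hence each $m_\theta$ is finite. If $p^k(J_p-J_\infty)\to0$ along a sequence, apply Lemma 4 to nearly optimal pairs at a minimizing $\theta$. Then (6) and (8) force $\psi=\tau^{2m_\theta}\mathbf 1_{\tau>0}$ almost everywhere. This is impossible because $\psi$ is real-analytic.

For the upper bound, fix an even, nonnegative, band-limited Schwartz function $\zeta$ with integral one. Let $\phi$ be the convolution on $\mathbb R$ of $\chi$ with $q\zeta(q\,\cdot)$. It is a trigonometric polynomial of degree at most $q$ with values in $[0,1]$. Let $\rho(\omega)$ be the distance to the nearest sign change. Almost everywhere,

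$$
|\phi-\chi|=O\big((1+q\rho)^{-k-1}\big),\qquad|\beta-1|\,\|E^\circ\|^2=O(\rho^{k-1}).
$$

Equations (3) and (11) give $\mathcal C(E^\circ,\phi E^\circ)-\|N\|_2^2=O(q^{-k})$. Truncate $E^\circ$ in the second entry as in Theorem 3. ∎

Under the additional assumptions in part 2), an arbitrarily small error bound replaces the exact-sensor gap $g_p$ by one of order $\sqrt{g_p}$.

### D. Known Independent Noise

Suppose now that $y=w+v+n$, where $v$ is as in the scalar-bound case. The noise $n$ is IID Gaussian, has zero mean and known covariance $\nu I$ with $\nu>0$, and is independent of $(w,v)$. Such noise softens the switch $\chi$, but it need not restore geometric convergence.

Define

$$
h(\phi):=\big(1-(1-\beta)\phi\big)^2+\nu\phi^2,\qquad\alpha:=\frac{1-\beta}{(1-\beta)^2+\nu}.
$$

The minimizer of $h$ over $[0,1]$ is $\phi^\circ:=\alpha_+-(\alpha-1)_+$, where $a_+:=\max(a,0)$. In this subsection, set $\sigma^2:=h(\phi^\circ)$ and define $S,D,N,E^\circ$ from this $\sigma$ by (4) and (5).

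**Theorem 6.** For this sensor, let $\beta$ be real-analytic. Suppose some $\theta$ satisfies $\beta(\theta)=1$, $\beta'(\theta)\ne0$ and $N(\theta)\ne0$. Then $J_\infty=J_{nc}+\|N\|_2^2$ and $J_p-J_\infty=\Theta(p^{-3})$.

*Proof.* The proof of Theorem 1 applies with $\mathcal C_\nu:=\mathcal C+\nu\|F\|_2^2$ in place of $\mathcal C$.

*Full preview.* At a fixed frequency, $f(E,\cdot)$ is convex, being a maximum of convex quadratics. Write $F=\phi E+F_\perp$ with $\langle E,F_\perp\rangle=0$. Both $f$ and $\|F\|$ are unchanged when $(\phi,F_\perp)$ is replaced by $(\bar\phi,-F_\perp)$. The unique minimizer of $f+\nu\|F\|^2$ is therefore a real multiple of $E$.

On real multiples, $f=(|1-\phi|+\beta|\phi|)^2\|E\|^2$, so the minimizer is $\phi^\circ E$. Strong convexity, (3) and (7) give, for some $c>0$,

$$
\mathcal C_\nu(E,F)-\|N\|_2^2\ge\int\big(\sigma^2\|E-E^\circ\|^2+\nu\|F-\phi^\circ E\|^2\big)\ge c\,\|F-\phi^\circ E^\circ\|_2^2. \tag{12}
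$$

By (3), the left side vanishes at $(E^\circ,\phi^\circ E^\circ)$. This gives $J_\infty$.

*Lower bound.* The derivative of $\sigma^2$ is $\partial_\omega h$ evaluated at $\phi^\circ$, which is Lipschitz. Hence $\log\sigma$, $\log S$ and $E^\circ$ each have two derivatives in $L^2$. The function $\phi^\circ$ is continuous and piecewise analytic, with a corner at $\theta$. Thus $(\phi^\circ E^\circ)''$ is an $L^2$ function plus finitely many point masses $a_l$ at distinct points $\theta_l$, and the mass at $\theta$ is nonzero. Consequently,

$$
j^2(\phi^\circ E^\circ)_j=-\frac1{2\pi}\sum_la_le^{-\mathrm ij\theta_l}+o(1).
$$

The squared norm of this expression, averaged over $p<j\le2p$, tends to $\sum_l\|a_l\|^2/4\pi^2>0$. For $F\in\mathcal L_p$ and large $p$, the right side of (12) is therefore at least a positive constant times $p^{-3}$.

*Upper bound.* For $l=0,1$, let $\rho_l$ be the distance to the nearest sign change of $\alpha-l$. Smooth the indicator of $\{\alpha>l\}$ with $q\zeta(q\,\cdot)$ as in Theorem 5, and multiply it by $\alpha-l$. The result differs from $(\alpha-l)_+$ by $O(q^{-1}(1+q\rho_l)^{-4})$. If there is no sign change, it is exact and we set $\rho_l=\infty$.

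Let $\tilde\zeta$ be the convolution of $\zeta$ with $(1+\tau^2)^{-2}$. This function is even, band-limited, and comparable to $(1+|\tau|)^{-4}$. Add a sufficiently large fixed multiple of $q^{-1}\tilde\zeta(q(\omega-\vartheta))$ for each sign change $\vartheta\in\mathbb R$ of $\alpha-l$. This produces $U_l$ with

$$
0\le U_l-(\alpha-l)_+=O\big(q^{-1}(1+q\rho_l)^{-4}\big).
$$

Put $\phi:=U_0-U_1$. The distance $\rho_1$ is bounded below where $\phi^\circ\le\frac12$, and $\rho_0$ is bounded below where $\phi^\circ\ge\frac12$. So $\phi$ is within $O(q^{-5})$ of $[0,1]$, and (3) gives

$$
\mathcal C_\nu(E^\circ,\phi E^\circ)\le\int\|E^\circ\|^2h(\phi)+O(q^{-5}).
$$

Moreover,

$$
h(\phi)-h(\phi^\circ)=\big((1-\beta)^2+\nu\big)\big[(\phi-\phi^\circ)^2+2(\phi-\phi^\circ)(\phi^\circ-\alpha)\big].
$$

Since $|\phi^\circ-\alpha|=O(\min(\rho_0,\rho_1))$, the absolute value of this difference has integral $O(q^{-3})$.

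Finally, $\phi$ is affine in $\alpha$, with coefficients that are uniformly bounded trigonometric polynomials of degree at most $q$. In $\phi E^\circ$, delete the powers above $d/2$ from $\alpha$ and $E^\circ$. The resulting filter lies in $\mathcal L_p$, and the change decays faster than any power of $p$. ∎

## VI. Example

Take $x_{t+1}=x_t+u_t+w_t$ with $Q=1$ and $R=2$. Then $P=2$, $H=4$, $\hat A=1/2$ and $G_j=2^{-j}$. State feedback alone costs $2$, and $J_{nc}=2/3$.

Let $\beta(\omega)=e^{-\cos\omega}$, with no separate noise term. The error bound rises from about $37\%$ at zero frequency to $100\%$ at $\omega=\pm\pi/2$, where $|\beta'|=1$. Summing the Fourier series of $\log\sigma=-(\cos\omega)_+$ in (4) gives

$$
\log D=-\frac14-\frac{5}{2\pi}\arctan\frac12,\qquad D^2\approx0.290,\qquad N=\frac{D}{1-z/2}.
$$

Theorems 2 and 3 give $J_\infty=\frac23+\frac43D^2$ and $\Gamma=\frac{8\pi}{15}D^2$.

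| Sensor | Full-preview cost | Gap at preview $p$ | Preview for a gap of $10^{-4}$ |
|---|---|---|---|
| Exact | $0.667$ | $4^{-p}/3$ | $6$ |
| Uncertain | $1.053$ | $\sim0.486/p^2$ | about $70$ |

The last entry is computed from the leading asymptotic term. Both rows use the same feedback gain and have the same closed-loop pole, so the longer horizon is due to the sensor alone.

## VII. Conclusion

Geometric convergence of the LQR preview cost need not survive sensor uncertainty. When a scalar error bound crosses $100\%$ at a nondegenerate frequency, the optimal worst-case cost follows an inverse-square law. We found its constant and a controller that attains it. No positive definite $C^2$ error bound gives a slower rate.

These are minimax statements. The least favorable sensor depends on $p$, and we make no claim about the rate for a single known sensor. Open questions include the exact asymptotics for matrix-valued bounds, for errors restricted to depend causally on the disturbance, and for uncertainty inside the feedback loop.

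## References

[1] J. Liu, L. Lessard, and P. Seiler, "Stochastic LQR design with disturbance preview," arXiv:2412.06662, 2024.

[2] C. Yu, G. Shi, S.-J. Chung, Y. Yue, and A. Wierman, "The power of predictions in online control," arXiv:2006.07569, 2020.

[3] R. Zhang, Y. Li, and N. Li, "On the regret analysis of online LQR control with predictions," *American Control Conference*, 2021.

[4] Y. Lin, Y. Hu, H. Sun, G. Shi, G. Qu, and A. Wierman, "Perturbation-based regret analysis of predictive control in linear time varying systems," arXiv:2106.10497, 2021.

[5] J. Liu and P. Seiler, "Regret of $H_\infty$ preview controllers," arXiv:2602.01420, 2026.

[6] C. Yu, G. Shi, S.-J. Chung, Y. Yue, and A. Wierman, "Competitive control with delayed imperfect information," arXiv:2010.11637, 2020.

[7] T. Li, R. Yang, G. Qu, G. Shi, C. Yu, A. Wierman, and S. Low, "Robustness and consistency in linear quadratic control with untrusted predictions," *Proc. ACM Meas. Anal. Comput. Syst.*, vol. 6, 2022.

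[8] K. S. Vastola and H. V. Poor, "Robust Wiener–Kolmogorov theory," *IEEE Trans. Information Theory*, vol. 30, 1984.

[9] S. A. Kassam and H. V. Poor, "Robust techniques for signal processing: A survey," *Proc. IEEE*, vol. 73, 1985.

[10] F. Paganini, "Frequency domain conditions for robust $H_2$ performance," *IEEE Trans. Automatic Control*, vol. 44, 1999.

[11] A. Giusto and F. Paganini, "Robust synthesis of feedforward compensators," *IEEE Trans. Automatic Control*, vol. 44, 1999.

[12] E. Simley and L. Y. Pao, "Reducing LIDAR wind speed measurement error with optimal filtering," *American Control Conference*, 2013.

[13] G. V. Moustakides and S. A. Kassam, "Robust Wiener filters for random signals in correlated noise," *IEEE Trans. Information Theory*, vol. 29, 1983.

[14] S. Devasia, "Should model-based inverse inputs be used as feedforward under plant uncertainty?" *IEEE Trans. Automatic Control*, vol. 47, 2002.

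[15] J. D. Vaaler, "Some extremal functions in Fourier analysis," *Bull. Amer. Math. Soc.*, vol. 12, pp. 183–216, 1985.

[16] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, pp. 171–176, 1958.
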